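# Polylogarithmic Iteration Bounds for the Frank-Wolfe Method over Strongly Convex Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Garber and Hazan proved that the Frank-Wolfe method minimizes a smooth and strongly convex function over a strongly convex set at the rate $1/t^2$, and asked whether a linear rate is possible. Their rate is now known to be tight for short steps and for line search, already in the plane.

We show that the same method, with only its step sizes changed, converges faster than every power of $t$. Over any strongly convex set in $\mathbb R^d$ it reaches error $\epsilon$ in $O(\log^d(1/\epsilon))$ iterations, wherever the optimum lies, with a constant that depends on $d$. The bound extends to uniformly convex sets, including all $\ell_p$ and Schatten balls with $1<p<\infty$. If the set is strongly convex and smooth, a simple rule needs $O(\log^2(1/\epsilon))$ iterations, independently of the dimension. We prove that this is optimal: on a high-dimensional Euclidean ball, every sequence of step sizes can require $\Omega(\log^2(1/\epsilon))$ iterations. Our analysis also gives step sizes with which plain gradient descent has polylogarithmic complexity for smooth convex minimization in fixed dimension.

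## 1. Introduction

The Frank-Wolfe (FW) method (Frank & Wolfe, 1956) minimizes a smooth convex function over a compact convex set without computing projections. Each iteration minimizes the linearized objective over the set and moves part of the way to the minimizer. The only choice left to the user is the step size.

Garber & Hazan (2015) showed that when the objective and the set are both strongly convex, the usual $1/t$ rate improves to $1/t^2$. Projected gradient descent needs only $O(\log(1/\epsilon))$ iterations on such problems, and they asked whether FW can match it. They also asked what can be gained over $\ell_p$ balls with $p>2$. Recent lower bounds suggest that polynomial rates are the answer. However, those bounds either fix the step-size rule or use nonsmooth sets whose dimension grows with the number of iterations.

In this work we study what FW can achieve when the step sizes are free. We prove that on every instance covered by the theorem of Garber and Hazan, and over every uniformly convex set of power type, polylogarithmically many iterations suffice. Each iteration still uses one gradient and one linear optimization, and still moves along the FW direction.

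For sets that are smooth as well as strongly convex, we determine the best dimension-free rate, which is $\exp(-\Theta(\sqrt t))$. The lower bound holds on the Euclidean ball, even for step sizes chosen with full knowledge of the objective. Over such sets FW therefore comes within one logarithmic factor of projected gradient descent, and this factor cannot be removed.

### 1.1 Related Work

FW converges linearly over strongly convex sets if the gradient is bounded away from zero (Levitin & Polyak, 1966). It also does so for strongly convex objectives with an interior optimum (Guélat & Marcotte, 1986). Both rates degenerate as the unconstrained minimizer approaches the boundary.

Without an assumption on the optimum, the best published rate for FW that we know of is the $t^{-2}$ of Garber & Hazan (2015). Kerdreux et al. (2021) extended it to $t^{-q/(q-1)}$ over $q$-uniformly convex sets. Halbey et al. (2026a) proved that $t^{-2}$ is tight on a disc for short steps and for line search. They also observed that two specially chosen steps solve their instance.

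More is known about methods that may send arbitrary directions to the linear oracle. Their optimal dimension-free rate over strongly convex sets is $t^{-4}$ (Pokutta, 2026; Grimmer & Liu, 2026). The corresponding lower bounds show that our general bound must depend on the dimension. In fixed dimension, cutting-plane methods need only $O(\log(1/\epsilon))$ oracle calls (Halbey et al., 2026b), but they do not follow the FW iteration. Table 1 summarizes these results.

| Reference | Method | Feasible set | Error | Dimension-free |
|---|---|---|---|---|
| Garber & Hazan (2015); Halbey et al. (2026a) | FW, short steps | strongly convex | $\Theta(t^{-2})$ | yes |
| Kerdreux et al. (2021) | FW, short steps | $q$-uniformly convex | $O(t^{-q/(q-1)})$ | yes |
| Pokutta (2026); Grimmer & Liu (2026) | best linear-oracle method | strongly convex | $\Theta(t^{-4})$ | yes |
| Halbey et al. (2026b) | cutting planes | convex | $e^{-\Omega(t)}$ | no |
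| Theorem 1 | FW | $q$-uniformly convex | $e^{-\Omega(t^{1/d})}$ | no |
| Theorems 2 and 3 | FW, best step sizes | strongly convex and smooth | $e^{-\Theta(\sqrt t)}$ | yes |

*Table 1. Worst-case rates for smooth and strongly convex objectives, with no assumption on the location of the optimum.*

Mixing many small steps with occasional long ones goes back to the ravine method of Gelfand & Tsetlin (1961). For gradient descent, such step sizes give a polynomial speedup in general (Altschuler & Parrilo, 2023). They give polylogarithmic bounds under extra structure, such as separated scales (Kelner et al., 2022) or fourth-order growth (Davis et al., 2024).

We use several known ideas in the proofs. Lemma 1 is the mirror descent inequality, seen through the duality between FW and mirror descent (Bach, 2015). Lemma 2 adapts the length bounds for self-contracted curves (Manselli & Pucci, 1991; Daniilidis et al., 2015) to Bregman distances and finite steps. Theorem 3 uses hidden coordinates and Chebyshev nodes, in the tradition of Nemirovski & Yudin (1983).

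## 2. Preliminaries

### 2.1 Smoothness and Convexity of Functions and Sets

Norms are Euclidean. The objective $f:\mathbb R^d\to\mathbb R$ is $\alpha$-strongly convex and $\beta$-smooth. That is, $B_z(x)=f(x)-f(z)-\nabla f(z)\cdot(x-z)$ satisfies
$$\tfrac\alpha2\|x-z\|^2\le B_z(x)\le\tfrac\beta2\|x-z\|^2 .$$
We write $\kappa=\beta/\alpha$. It is standard that $\nabla f$ is $\beta$-Lipschitz and that
$$(\nabla f(x)-\nabla f(z))\cdot(x-z)\ge\max\Big\{\alpha\|x-z\|^2,\ \tfrac1\beta\|\nabla f(x)-\nabla f(z)\|^2\Big\}.\tag{1}$$

The set $\mathcal K\subset\mathbb R^d$ is compact and convex, with diameter $D>0$. Its linear oracle returns $\mathcal O(c)\in\arg\min_{y\in\mathcal K}c\cdot y$. We let $x^*$ be the minimizer of $f$ over $\mathcal K$ and put $G=\max_{\mathcal K}\|\nabla f\|$.

**Definition 1 (uniformly convex set).** Let $q\ge2$. The set $\mathcal K$ is $(\alpha_{\mathcal K},q)$-uniformly convex if, for all $x,y\in\mathcal K$ and $\gamma\in[0,1]$, it contains the ball of radius $\gamma(1-\gamma)\frac{\alpha_{\mathcal K}}2\|x-y\|^q$ around $\gamma x+(1-\gamma)y$. For $q=2$ it is called $\alpha_{\mathcal K}$-strongly convex.

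Taking $y=\mathcal O(c)$, using its optimality and letting $\gamma\to0$ gives
$$c\cdot(x-\mathcal O(c))\ge\tfrac{\alpha_{\mathcal K}}2\|c\|\,\|x-\mathcal O(c)\|^q\qquad(x\in\mathcal K).\tag{2}$$
Taking $\gamma=1/2$ shows that $\Lambda:=4/(\alpha_{\mathcal K}D^{q-1})\ge1$.

**Definition 2 (smooth set).** The set $\mathcal K$ is smooth with radius $r_{\mathcal K}$ if, for every unit vector $c$, it contains the ball of radius $r_{\mathcal K}$ around $\mathcal O(c)+r_{\mathcal K}c$.

### 2.2 The Frank-Wolfe Algorithm

Starting from any $x_0\in\mathcal K$, the algorithm repeats
$$p_t=\mathcal O(\nabla f(x_t)),\qquad v_t=p_t-x_t,\qquad x_{t+1}=x_t+\eta_tv_t,\qquad\eta_t\in[0,1].$$
The error is $h_t=f(x_t)-f(x^*)$. It is at most the duality gap $g_t=-\nabla f(x_t)\cdot v_t$. The *short step* is $\eta_t=\min\{1,g_t/(\beta\|v_t\|^2)\}$. Our step-size rules stay at $x^*$ if they reach it.

### 2.3 Our Results

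**Theorem 1.** *Let $\mathcal K\subset\mathbb R^d$ be $(\alpha_{\mathcal K},q)$-uniformly convex. There is a constant $C(d,\kappa)$ such that, with the step sizes of Section 3.2 and for every $\epsilon\in(0,GD]$,*
$$h_t\le\epsilon\qquad\text{for all }\ t\ge C(d,\kappa)\Big(q\log\frac{2\Lambda GD}{\epsilon}\Big)^d .$$

The rule does not need to know $\epsilon$, $q$ or $\alpha_{\mathcal K}$. Our constant is $C(d,\kappa)=(2\kappa)^{2^{O(d)}}$, so Theorem 1 describes what step sizes can achieve and is not a practical proposal. The next rule is simple and has polynomial constants.

**Theorem 2.** *Let $\mathcal K$ be $\alpha_{\mathcal K}$-strongly convex and smooth with radius $r_{\mathcal K}$. Put $\Gamma=20\kappa/(\alpha_{\mathcal K}r_{\mathcal K})$ and $\bar\eta_t=\alpha_{\mathcal K}\|\nabla f(x_t)\|/(4\beta)$. Take $\eta_t=\bar\eta_t$ if*
$$g_t<\frac{\|\nabla f(x_t)\|\,\|v_t\|}{2\sqrt\kappa}\qquad\text{and}\qquad\bar\eta_t\le\frac12,\tag{3}$$
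*and take the short step otherwise. Then for every $\epsilon\in(0,GD]$,*
$$h_t\le\epsilon\qquad\text{for all }\ t\ge\Big(4\kappa^2\ln\frac{GD}\epsilon+2\Big)\Big(\Gamma\ln\frac{\Gamma G^2D^2}{\epsilon^2}+2\Big).$$

**Theorem 3.** *There is an absolute constant $C$ with the following property. For every $T\ge1$ there are a function $f$ on $\mathbb R^{2T+5}$, with $\alpha=3/4$ and $\beta=5/4$, and a point $x_0$ of the unit ball, such that FW over the unit ball with any step sizes in $[0,1]$ satisfies*
$$h_t\ge e^{-C\sqrt t}\qquad(1\le t\le T).$$

## 3. Proof of Theorem 1

We describe a step by its unit direction $u_t=v_t/\|v_t\|$ and its length $r_t=\eta_t\|v_t\|$.

The idea is as follows. To first order, an FW step never increases $B_{x^*}$. Progress is slow only when the directions are nearly tangent to the level sets of $B_{x^*}$. Among $d$ well-separated directions collected at nearly the same point, at least one is not nearly tangent. It therefore suffices to make the oracle produce a direction outside any given proper subspace $V$.

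To do this we run the lower-dimensional version of the whole procedure at smaller and smaller scales. If all directions stay near $V$ and the iterates do not travel, they contract to a point. That is impossible, because over a uniformly convex set the direction is nearly constant at small scales. Each dimension costs one logarithmic factor.

### 3.1 Two Properties of Every FW Trajectory

Let
$$\psi(x)=f(x)+\min_{y\in\mathcal K}\nabla f(x)\cdot(y-x)$$
be the lower bound on $f(x^*)$ obtained at $x$. A *piece* is a finite sequence of consecutive iterates. Its *length* is $\sum r_t$ and its *energy* is $\sum r_t^2$, summed over its steps. A point $z\in\mathcal K$ *dominates* a piece if $\psi(z)\ge\psi(x_t)$ for all its iterates. Since $\psi\le f(x^*)=\psi(x^*)$, the optimum dominates every piece.

**Lemma 1.** *Let $z$ dominate a piece of energy $Q$, and put $a_t=(\nabla f(z)-\nabla f(x_t))\cdot u_t$. Then $a_t\ge0$ at every step of the piece. For all times $s\le t$ in the piece,*
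$$B_z(x_t)+\sum_{s\le i<t}r_ia_i\le B_z(x_s)+\frac{\beta Q}2,\tag{4}$$
$$\|x_t-z\|^2\le\kappa\big(\|x_s-z\|^2+Q\big).\tag{5}$$

*Proof.* By the definition of $\psi$,
$$\nabla f(z)\cdot(p_t-x_t)\ge\psi(z)-f(z)-\nabla f(z)\cdot(x_t-z),\qquad\nabla f(x_t)\cdot(p_t-x_t)=\psi(x_t)-f(x_t).$$
Subtracting gives $\|v_t\|a_t\ge\psi(z)-\psi(x_t)+B_z(x_t)\ge0$. By smoothness, $B_z(x_{t+1})\le B_z(x_t)-r_ta_t+\beta r_t^2/2$. Summing gives (4), and (5) follows. ∎

The second property is that a trajectory of small energy cannot wander for long in a small region. Fix the integer
$$\lambda=\big\lceil32\kappa\,5^d(1+\kappa)^{(d+1)^2}\big\rceil\ \ge\ \max\{1024\kappa^3,\ 8\kappa d,\ d^{d/2}\}.$$

**Lemma 2.** *Let $r>0$.*

*(a) Suppose a piece has energy at most $r^2/\lambda$ and contains $n$ sub-pieces with no steps in common, each of diameter at least $r$. Then its diameter is at least $nr/\lambda$.*

*(b) Suppose a piece consists of $\lambda^{3i}$ consecutive sub-pieces, each of diameter at least $r$ and energy at most $r^2/\lambda^4$. Then its diameter is at least $\lambda^{2i}r$.*

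*Proof.* (a) Let $Q$ be the energy, so that $\sqrt{\kappa Q}\le r/(32\kappa)$. Let $t_0$ be the first time of the piece. Choose $t_i$ in the $i$-th sub-piece with $\|x_{t_i}-x_{t_{i-1}}\|\ge r/2$. Let $w_i$ be the earliest iterate maximizing $\psi$ over the times $[t_0,t_i]$, and put $y_i=\nabla f(w_i)$. The points $w_i$ occur in order. By (5), $\|x_{t_i}-w_i\|\le\sqrt{\kappa Q}$, and hence $\|w_{i+1}-w_i\|\ge r/4$.

For $i<j\le k$, the point $w_k$ dominates the piece from $w_i$ to $w_j$. Also,
$$B_{w_k}(w_j)-B_{w_k}(w_i)=B_{w_i}(w_j)-(y_k-y_i)\cdot(w_j-w_i).$$
So (4) gives
$$(y_k-y_i)\cdot(w_j-w_i)\ge\tfrac\alpha2\big(\|w_j-w_i\|^2-\kappa Q\big).\tag{6}$$
Taking $j=i+1$ shows that $\|y_k-y_i\|\ge\alpha r/16$ for all $k>i$. Therefore $\|w_k-w_i\|\ge r/(16\kappa)$ for all $k>i$, and the right side of (6) is always nonnegative.

Fix $i<n$. For $j>i$, let $e_j$ and $e'_j$ be the unit vectors along $y_j-y_i$ and $w_j-w_i$. By (1) and (6), $e'_j\cdot e_j\ge1/\kappa$ and $e'_j\cdot e_k\ge0$ for $k>j$.

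Let $b$ be the point of least norm in the convex hull of the $e_j$. Write it as a convex combination $\sum_l\pi_le_{j_l}$ of at most $d+1$ of them, with $j_1<j_2<\cdots$, and put $\Pi_l=\pi_1+\dots+\pi_l$. Then
$$\|b\|\ge e'_{j_l}\cdot b\ge\pi_l/\kappa-\Pi_{l-1},\qquad\text{so}\qquad\Pi_l+\|b\|\le(1+\kappa)(\Pi_{l-1}+\|b\|).$$
Iterating gives $\|b\|\ge\sigma:=(1+\kappa)^{-(d+1)}$. By minimality of $b$, the unit vector $b/\|b\|$ has inner product at least $\sigma$ with every $e_j$.

The unit sphere has a $\sigma/2$-net of size at most $(5/\sigma)^d$. Hence there are a unit vector $\nu$ and at least $n(\sigma/5)^d$ indices $i<n$ such that
$$\nu\cdot(y_j-y_i)\ge\tfrac\sigma2\|y_j-y_i\|\ge\sigma\alpha r/32\qquad\text{for all }j>i.$$
Add these inequalities along consecutive such indices, ending at $n$. The sum on the left is at most $\beta$ times the diameter. So the diameter is at least $n(\sigma/5)^d\sigma r/(32\kappa)\ge nr/\lambda$.

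(b) We use induction on $i$, the case $i=0$ being trivial. Split the piece into $\lambda^3$ groups of $\lambda^{3(i-1)}$ sub-pieces. Each group has diameter at least $r'=\lambda^{2(i-1)}r$. The total energy is at most $\lambda^{3i-4}r^2\le r'^2/\lambda$. By (a), the diameter is at least $\lambda^2r'$. ∎

### 3.2 The Step-Size Rule

Define
$$H_0=1,\qquad H_m=\lambda^8H_{m-1}^{36},\qquad\theta_m=H_m^{-9},\qquad\tau_t=\min\{\kappa\|v_t\|,\ \|\nabla f(x_t)\|/\alpha\}.$$
Each $H_m$ is a power of $\lambda$. Below, $u$ is the FW direction at the current iterate, and every step is taken along $u$.

> **Main loop.** For $i=0,1,\dots$ perform *stage* $i$: set $R=2^{-i}D$ and call $\mathrm{Sweep}_d(4\kappa R)$. Abandon the stage as soon as $\tau_t\le R/2$.
>
> **$\mathrm{Sweep}_m(\rho)$.** Perform $H_m^3$ *rounds*. In each round set $W=\{0\}$, and for $j=0,\dots,m-1$ do the following.
> 1. *Search* (skipped if $j=0$). Call $\mathrm{Zoom}_j(2\rho/H_m^8)$ repeatedly, $H_m^{12}$ times in all. Abandon the search as soon as $\operatorname{dist}(u,W)\ge\theta_j$.
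> 2. *Long step.* Replace $W$ by $W+\operatorname{span}(u)$ and take a step of length $\rho/H_m^2$.
>
> **$\mathrm{Zoom}_m(\rho)$.** For $k=0,1,\dots$ call $\mathrm{Sweep}_m(2^{-k}\rho)$. Return after the first sweep that has an iterate farther than $2^{-k}\rho$ from that sweep's first iterate.

Before every step, the tests of the stage and of all searches in progress are applied, outermost first. When a test fires, the pending step and all calls nested inside that stage or search are cancelled. Execution continues at the same iterate with the same oracle answer. Thus each iteration uses one oracle call. A call is *complete* if it returns without being cancelled.

**Lemma 3.** *Any call of $\mathrm{Sweep}_m(\rho)$, complete or not, has energy at most $2d\rho^2/H_m$ and length at most $H_m^8\rho/2$. Any call of $\mathrm{Zoom}_m(\rho)$ has energy at most $\rho^2/\lambda^4$ and length at most $H_m^8\rho$.*

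*Proof.* We use induction on $m$ and write $H=H_m$. A search has energy at most $H^{12}(2\rho/H^8)^2/\lambda^4\le\rho^2/H^4$ and length at most $2H^4H_{m-1}^8\rho$. A sweep has at most $dH^3$ searches and at most $dH^3$ long steps. So its energy is at most $2d\rho^2/H$, and its length is at most $3dH^7H_{m-1}^8\rho\le H^8\rho/2$. Summing over the radii $2^{-k}\rho$ and using $H\ge\lambda^8$ gives the bounds for a zoom. ∎

The next lemma is the only place in this proof where the curvature of $\mathcal K$ is used.

**Lemma 4.** *We have $\|x_t-x^*\|\le\tau_t$, and the rule always produces $\eta_t\le1$. Stage $i$ has at most $H_d^{32}L^{d-1}$ steps, where $L=q(i+\log_2(8\kappa\Lambda))$.*

*Proof.* Let $e=\nabla f(x_t)-\nabla f(x^*)$. Optimality of $x^*$ gives $e\cdot(x_t-x^*)\le\nabla f(x_t)\cdot(x_t-x^*)$. Optimality of both $x^*$ and $p_t$ gives $e\cdot(p_t-x^*)\le0$, and so $e\cdot(x_t-x^*)\le\|e\|\|v_t\|$. By (1), these two inequalities imply $\|x_t-x^*\|\le\tau_t$.

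A step is taken only when
$$\|v_t\|>R/(2\kappa)\qquad\text{and}\qquad\|\nabla f(x_t)\|>\alpha R/2.$$
By the energy bound of Lemma 3, its length is at most $4\kappa R/\lambda^2\le R/(2\kappa)$. Hence $\eta_t\le1$.

Put $\omega=\alpha_{\mathcal K}(R/(8\kappa))^q$. Since $\Lambda\ge1$ and $R\le D$, we have $\omega\le R/(8\kappa)$. Suppose that steps of the stage are taken at $x_s$ and $x_t$, with $\|x_s-x_t\|\le\omega$. Adding (2) for the two gradients gives
$$\tfrac{\alpha_{\mathcal K}}2\,\alpha R\,\|p_s-p_t\|^q\le(\nabla f(x_s)-\nabla f(x_t))\cdot(p_t-p_s)\le\beta\omega\|p_s-p_t\|.$$
So $\|p_s-p_t\|\le R/(8\kappa)$ and $\|v_s-v_t\|\le R/(4\kappa)\le\|v_s\|/2$. In particular $u_s\cdot u_t\ge1/2$.

Now consider a complete $\mathrm{Sweep}_m(\rho)$ with $\rho\le\omega$. If it stayed within $\rho$ of its first iterate, it would advance along its first direction by at least half its length. That is at least $H_m\rho/2>\rho$, a contradiction. All zooms of the stage have radius at most $R$, so each contains at most $\log_2(R/\omega)+2\le L$ sweeps.

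The number of steps in a $\mathrm{Sweep}_m$ is therefore at most $S_m$, where $S_1=H_1^3$ and
$$S_m=dH_m^3(1+H_m^{12}LS_{m-1})\le H_m^{16}LS_{m-1}.$$
Since $H_1\cdots H_d\le H_d^2$, the claim follows. ∎

### 3.3 Sweeps Contract and Zooms Find New Directions

**Lemma 5.** *Let $V$ be a subspace of dimension $m\in\{1,\dots,d\}$, and write $H=H_m$.*

*(a) Let $z$ dominate a complete $\mathrm{Sweep}_m(\rho)$ of diameter at most $\rho$. Suppose that its iterates and its step directions satisfy*
$$\|x_t-z\|\le\rho,\qquad\operatorname{dist}(x_t-z,V)\le\rho/H,\qquad\operatorname{dist}(u_t,V)\le1/H .$$
*Then some iterate of the sweep is within $\rho/\lambda$ of $z$.*

*(b) A complete $\mathrm{Zoom}_m(\rho)$ whose step directions all satisfy $\operatorname{dist}(u_t,V)<\theta_m$ has diameter greater than $\rho$.*

*Proof.* We use induction on $m$. We prove (a) assuming (b) in smaller dimensions, and then deduce (b).

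(a) Suppose all iterates are farther than $\rho/\lambda$ from $z$. Put $s=\theta_{m-1}^2/\lambda$ and $\mu=s/\lambda^2$, so that $H=\lambda^2/\mu^2$.

*Every search ends with its test firing.* Otherwise, consider the first search that does not, and let $j$ be its index. Then $\dim W=j$. The search consists of $H^{12}$ complete zooms, all of whose directions are at distance less than $\theta_j$ from $W$. By (b) in dimension $j$, each zoom has diameter greater than $2\rho/H^8$. By Lemma 3 and Lemma 2(b), the search has diameter at least $2\rho$, a contradiction.

*Each round spans $V$ approximately.* Fix a round, and let $U$ be the $d\times m$ matrix of the directions of its long steps. Column $j+1$ is at distance at least $\theta_j$ from the span of the earlier columns. So the product of the singular values of $U$ is at least $\theta_0\cdots\theta_{m-1}\ge\theta_{m-1}^2$. Each singular value is at most $\sqrt d$, and so the smallest is at least $s$.

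Let $P$ be the orthogonal projection onto $V$. Then $\|(I-P)U\|\le\sqrt d/H\le s/2$. Thus $PU$ maps $\mathbb R^m$ onto $V$, and its smallest singular value is at least $s/2$.

*A round of diameter less than $\mu\rho$ makes progress.* Let $x$ be the first iterate of the round. Put $w=z-x$ and $c=\nabla f(z)-\nabla f(x)$. Choose $\xi$ with $PU\xi=Pw$, so that $\|\xi\|\le2\|w\|/s$. Since $\|w\|>\rho/\lambda$,
$$\|w-U\xi\|\le\frac\rho H+\frac{\sqrt d}H\|\xi\|\le\frac{\lambda+2\sqrt d/s}H\|w\|\le\frac{\|w\|}{2\kappa}.$$
We have $c\cdot w\ge\alpha\|w\|^2$ and $\|c\|\le\beta\|w\|$, and therefore $c\cdot U\xi\ge\alpha\|w\|^2/2$. So the direction $u_t$ of some long step of the round satisfies
$$|c\cdot u_t|\ge\frac{\alpha s\|w\|}{4\sqrt d}\ge2\beta\mu\rho .$$
If the round has diameter less than $\mu\rho$, the number $a_t$ of Lemma 1 differs from $c\cdot u_t$ by at most $\beta\mu\rho$. Since $a_t\ge0$, we conclude that $a_t\ge\beta\mu\rho$.

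*Most rounds have such a diameter.* The energy of the sweep is at most $2d\rho^2/H\le(\mu\rho)^2/\lambda$. By Lemma 2(a), at most $\lambda/\mu\le H^3/2$ rounds have diameter at least $\mu\rho$. Summing over the other rounds gives
$$\sum_tr_ta_t\ge\frac{H^3}2\cdot\frac\rho{H^2}\cdot\beta\mu\rho=\frac{\lambda^2}{2\mu}\beta\rho^2>\beta\rho^2 .$$
This contradicts (4) and proves (a).

(b) Suppose the diameter is at most $\rho$. Put $\rho_k=2^{-k}\rho$, and let $T_k$ be the piece from the start of sweep $k$ to the end of the zoom. We claim that if $\operatorname{diam}T_k\le\rho_k$, then sweep $k$ is not the last one and $\operatorname{diam}T_{k+1}\le\rho_{k+1}$. By induction the zoom then never returns, which contradicts completeness.

The first part of the claim is immediate from the definition of a zoom. For the second, let $z$ maximize $\psi$ among the iterates of $T_k$. The point $z$ may be visited long after sweep $k$. This is harmless, since $z$ is used only in the analysis.

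The piece $T_k$ is itself a run of $\mathrm{Zoom}_m(\rho_k)$, so its length is at most $H^8\rho_k$. Hence every iterate of $T_k$ satisfies
$$\operatorname{dist}(x_t-z,V)\le\theta_mH^8\rho_k=\rho_k/H.$$
By (a), some iterate of sweep $k$ is within $\rho_k/\lambda$ of $z$. By (5) and Lemma 3, all later iterates of $T_k$ are within $\sqrt{2\kappa}\,\rho_k/\lambda\le\rho_k/4$ of $z$. So $\operatorname{diam}T_{k+1}\le\rho_k/2$. ∎

**Proof of Theorem 1.** We show that stage $i$ starts within $R=2^{-i}D$ of $x^*$. This is clear for $i=0$. Assume it for stage $i$, and let $\rho=4\kappa R$. The stage has energy at most $\rho^2/\lambda^4\le R^2$. By (5), all its iterates are within $\sqrt{2\kappa}\,R\le\rho/2$ of $x^*$.

If the stage is abandoned, it ends within $R/2$ of $x^*$ by Lemma 4. Otherwise Lemma 5(a) applies with $V=\mathbb R^d$ and $z=x^*$. By (5), the stage then ends within $\sqrt{2\kappa}\,\rho/\lambda\le R/2$ of $x^*$.

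Thus every iterate from stage $i$ onward has $h_t\le G\|x_t-x^*\|\le2\kappa GD\,2^{-i}$. Take $i=\lceil\log_2(2\kappa GD/\epsilon)\rceil$. By Lemma 4, the number of steps before this stage is at most
$$i\,H_d^{32}\big(q(i+\log_2(8\kappa\Lambda))\big)^{d-1}.$$
Since $H_d\le\lambda^{37^d}$, the theorem follows. ∎

## 4. Proof of Theorem 2

Call a step *damping* if (3) holds. The value $\bar\eta_t$ appears in the proof of Lemma 1 of Garber & Hazan (2015), where it serves to bound the progress of the short step. We show that actually taking this step aligns the FW direction with the negative gradient.

For $x\in\mathcal K$ with $\nabla f(x)\ne0$, define the normalized gap and the depth
$$\gamma(x)=\max_{y\in\mathcal K}\frac{\nabla f(x)\cdot(x-y)}{\|\nabla f(x)\|},\qquad\delta(x)=\min_{\|n\|=1}\max_{y\in\mathcal K}n\cdot(x-y).$$
The depth is defined, concave and nonnegative on all of $\mathcal K$. Our potential is $\Phi=\gamma-\delta\ge0$.

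**Lemma 6.** *At a damping step,*
$$\Phi(x_t)\le\frac{\|v_t\|^2}{2r_{\mathcal K}}\qquad\text{and}\qquad\Phi(x_{t+1})\le\Phi(x_t)-\frac{\alpha_{\mathcal K}\|v_t\|^2}{40\kappa}.$$

*Proof.* We drop the index $t$, mark the next iterate by $+$, and write $c=\nabla f(x)$ and $\gamma=\gamma(x)$.

The set contains the ball of radius $r_{\mathcal K}$ around $o=p+r_{\mathcal K}c/\|c\|$. Since $\|x-o\|^2=\|v\|^2-2r_{\mathcal K}\gamma+r_{\mathcal K}^2$,
$$\delta(x)\ge r_{\mathcal K}-\|x-o\|\ge\frac{r_{\mathcal K}^2-\|x-o\|^2}{2r_{\mathcal K}}=\gamma-\frac{\|v\|^2}{2r_{\mathcal K}}.$$
This is the first claim.

For the second, put $e=c^+-c$ and $E=e\cdot v$. By (1),
$$E\ge\alpha\eta\|v\|^2,\qquad\|e\|^2\le\beta\eta E,\qquad\text{and hence}\qquad\|e\|\|v\|\le\sqrt\kappa\,E .$$
By (2) and (3), $\alpha_{\mathcal K}\|v\|\le1$. So $\|e\|\le\beta\eta\|v\|\le\|c\|/4$, and $0<\|c^+\|\le\frac54\|c\|$. For any $y\in\mathcal K$, (2) gives
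$$\begin{aligned}c^+\cdot(x^+-y)&=(1-\eta)(g-E)+c\cdot(p-y)+e\cdot(p-y)\\&\le(1-\eta)(g-E)+\frac{\|e\|^2}{2\alpha_{\mathcal K}\|c\|}\ \le\ (1-\eta)(g-E)+\frac E8 .\end{aligned}$$
By (3), $\gamma\le\|v\|/(2\sqrt\kappa)$, and so
$$g=\gamma\|c\|\le\gamma\|c^+\|+\gamma\|e\|\le\gamma\|c^+\|+E/2.$$
Since $\eta\le1/2$, we obtain $g^+\le(1-\eta)\gamma\|c^+\|-E/8$. Dividing by $\|c^+\|$ gives
$$\gamma(x^+)\le(1-\eta)\gamma-\frac{\alpha\eta\|v\|^2}{10\|c\|}=(1-\eta)\gamma-\frac{\alpha_{\mathcal K}\|v\|^2}{40\kappa}.$$
Finally, $\delta(x^+)\ge(1-\eta)\delta(x)$ by concavity. ∎

**Proof of Theorem 2.** By (2), $g_t\ge2\beta\bar\eta_t\|v_t\|^2$. So a damping step does not increase $f$.

A short step decreases $f$ by at least $\min\{g_t/2,\ g_t^2/(2\beta\|v_t\|^2)\}$. If $\bar\eta_t>1/2$, this minimum is $g_t/2\ge h_t/2$. If the first condition of (3) fails, the second term is at least $\|\nabla f(x_t)\|^2/(8\kappa\beta)$, and strong convexity gives $\|\nabla f(x_t)\|^2\ge2\alpha h_t$. In both cases
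$$h_{t+1}\le\Big(1-\frac1{4\kappa^2}\Big)h_t.$$
As $h_0\le GD$, at most $4\kappa^2\ln(GD/\epsilon)+1$ short steps are taken while $h_t>\epsilon$.

Definition 2 and (2) give $\alpha_{\mathcal K}r_{\mathcal K}\le1$, so $\Gamma\ge20$. By Lemma 6, each damping step multiplies $\Phi$ by at most $1-1/\Gamma$. Suppose that step $t$ and the $k$ steps before it are damping. Then Lemma 6 and $\Phi\ge0$ give
$$h_t^2\le G^2\|v_t\|^2\le\frac{40\kappa G^2}{\alpha_{\mathcal K}}\Phi(x_t)\le\Gamma G^2D^2e^{-k/\Gamma}.$$
So while $h_t>\epsilon$, there are at most $\Gamma\ln(\Gamma G^2D^2/\epsilon^2)+1$ consecutive damping steps. Combining the two counts proves the theorem. ∎

## 5. Proof of Theorem 3

The hard function has two groups of coordinates. The first forces the iterates to visit a geometric sequence of distances $\rho_k$ from the optimum. Passing from one distance to the next amplifies the second group by a factor of order $1/\rho_k$. A single step can undo only a constant factor of this amplification.

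**The instance.** Let $n=T+2$, and write $x=(y,w)$ with $y=(y^0,\dots,y^n)$ and $w\in\mathbb R^n$. Let $A\ge9$ be an absolute constant, fixed below. For $1\le k\le n$ put
$$\rho_k=(40A)^{-k},\qquad z_k=\rho_k/A.$$
Choose $z_0>0$ so that $x^*=((z_0,\dots,z_n),0)$ is a unit vector. Let $c_k$ be obtained from $x^*$ by setting $y^k,\dots,y^n$ to zero. Then $\|c_k-x^*\|\le2z_k\le\rho_k/4$.

Let $M$ be the diagonal matrix with entries $1+\frac18\cos\frac{(2i-1)\pi}{2n}$ for $1\le i\le n$. Fix a smooth function $\phi$ that equals $1$ on $[0,\frac12]$ and $0$ on $[1,\infty)$. Define
$$f(x)=\tfrac12\|y\|^2+\tfrac12w^\top Mw-z_0y^0-\sum_{k=1}^nz_k\,y^k\,\phi\Big(\frac{\|x-c_k\|}{\rho_k}\Big).$$

The Hessian of the $k$-th term of the sum vanishes outside the shell $\rho_k/4\le\|x-x^*\|\le5\rho_k/4$, and these shells are disjoint. By scaling, its norm is at most an absolute constant times $z_k/\rho_k=1/A$. Similarly, $\nabla_wf(x)=(M+s(x)I)w$ for a scalar $s(x)$ with $|s(x)|\le2\max|\phi'|/A$. Fix $A$ large enough that
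$$\|\nabla^2f(x)-I\|\le\tfrac14\qquad\text{and}\qquad|s(x)|\le\tfrac18\qquad\text{for all }x.$$
All cutoffs equal $1$ near $x^*$. So $\nabla f(x^*)=0$, and $x^*$ is indeed the optimum.

Start at $x_0=(0,w_0)$ with $w_0=n^{-1/2}(1,\dots,1)$. Put $\Delta_t=\|x_t-x^*\|$ and $G_t=\|\nabla f(x_t)\|\le5/2$. While $\Delta_t>0$ we have $p_t=-\nabla f(x_t)/G_t$.

Let $1\le m\le n$, and suppose that $N\le T$ is the first time with $\Delta_N<z_m$. We will show that
$$N\ge m(m-1)/2.\tag{7}$$

**Every scale is visited.** For $1\le k\le m$, the coordinate $y^k$ of $x_N$ is nonzero. Let $t_k<N$ be the first step that makes it nonzero.

Consider a point with $y^k=0$. The terms of the sum with index greater than $k$ vanish near it, because $z_k>\rho_{k+1}$. The remaining cutoffs have zero derivative in $y^k$ there. Thus $\partial f/\partial y^k=-z_k\phi(\|x-c_k\|/\rho_k)$ at such a point. This derivative must be nonzero at time $t_k$, so
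$$z_k\le\Delta_{t_k}\le2\rho_k .\tag{8}$$
Since $2\rho_{k+1}=z_k/20$, the coordinate $y^k$ is nonzero at time $t_{k+1}$. Hence $t_1<\dots<t_m$.

**The step sizes between visits sum to at least $1/2$.** Put $b_t=1-x^*\cdot x_t\in[0,\Delta_t]$ and
$$\Psi_t=\max\{10b_t,\ \Delta_t+6b_t\}\in[\Delta_t,10\Delta_t].$$
We claim that $\Psi_{t+1}\ge(1-\eta_t)\Psi_t$. If $4b_t\ge\Delta_t$, this follows from $b_{t+1}\ge(1-\eta_t)b_t$. Otherwise, the bound $\|\nabla f(x_t)-(x_t-x^*)\|\le\Delta_t/4$ gives
$$x^*\cdot p_t\le\frac{b_t+\Delta_t/4}{3\Delta_t/4}\le\frac23 .$$
Then $b_{t+1}\ge(1-\eta_t)b_t+\eta_t/3$ and $\Delta_{t+1}\ge(1-\eta_t)\Delta_t-2\eta_t$, and the claim follows again.

By (8), the product of $1-\eta_t$ over $t_k\le t<t_{k+1}$ is at most $1/2$. So these step sizes sum to at least $1/2$.

For $t_k\le t\le t_{k+1}$, let $S_t=\sum_{t_k\le i<t}\eta_i$. Smoothness and (8) give $G_t\le3(\rho_k+S_t)$. Therefore
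$$\prod_{t_k\le t<t_{k+1}}\Big(1+\frac{3\eta_t}{G_t}\Big)\ge\prod_{t_k\le t<t_{k+1}}\frac{\rho_k+S_{t+1}}{\rho_k+S_t}\ge\frac1{2\rho_k}\ge176^k .\tag{9}$$

**The second group of coordinates bounds these products.** Put $\zeta_t=\eta_t/G_t$. Then $w_N=\prod_{t<N}P_t(M)\,w_0$, where
$$P_t(\xi)=1-\eta_t-\zeta_t(\xi+s(x_t)).$$
Let $\vartheta$ be uniform on $[0,\pi]$ and let $\xi=1+\frac18\cos\vartheta$. The $n$-point Gauss-Chebyshev rule is exact for polynomials of degree $2N\le2n-1$. Together with Jensen's inequality, this gives
$$1\ge\|w_N\|^2=\mathbb E\prod_{t<N}P_t(\xi)^2\ge\prod_{t<N}\exp\big(2\,\mathbb E\ln|P_t(\xi)|\big).$$

For real $a$ and $b$, it is classical that $\exp\mathbb E\ln|a-b\cos\vartheta|$ equals $|b|/2$ if $|a|\le|b|$, and $(|a|+\sqrt{a^2-b^2})/2$ otherwise. In both cases it is at least $\max\{|a|,|b|\}/2$.

For $P_t$ we have $b=\zeta_t/8$, and $a\ge1-4\zeta_t$ because $\eta_t\le\frac52\zeta_t$. Treating $\zeta_t\le1/8$ and $\zeta_t\ge1/8$ separately shows that $\max\{|a|,|b|\}/2\ge(1+3\zeta_t)/176$. Hence
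$$\prod_{t<N}(1+3\zeta_t)\le176^N.$$
Comparing this with (9) for $k=1,\dots,m-1$ proves (7).

Finally, given $1\le t\le T$, take $m=\lceil\sqrt{2t}\rceil+1\le n$. Then $m(m-1)/2>t$, so $\Delta_t\ge z_m$ by (7). It follows that $h_t\ge\frac38z_m^2\ge e^{-C\sqrt t}$. ∎

## 6. Examples and Extensions

### 6.1 Norm Balls

Garber & Hazan (2015) showed that $\ell_p$, Schatten and group norm balls with exponents in $(1,2]$ are strongly convex. For $p>2$, the $\ell_p$ and Schatten balls are uniformly convex with $q=p$ (see Kerdreux et al., 2021). Passing to the Euclidean norm changes only $\alpha_{\mathcal K}$, which enters Theorem 1 inside the logarithm. So Theorem 1 covers all these sets. Theorem 2 covers Euclidean balls and ellipsoids, including the instance of Halbey et al. (2026a).

### 6.2 Objectives That Are Not Strongly Convex

Let $f(x)=F(Ax)$, where $A$ is a nonzero matrix and $F$ is smooth and strongly convex. The points $Ax_t$ are FW iterates for $F$ over $A\mathcal K$, inside the range of $A$.

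If $\sigma$ is the least positive singular value of $A$, then $A\mathcal K$ is $(\alpha_{\mathcal K}\sigma/\|A\|^q,\,q)$-uniformly convex in that range, directly from Definition 1. Applying our rule there gives Theorem 1 with $d=\operatorname{rank}A$ and with the condition number of $F$. For under-determined least squares, this condition number is $1$.

### 6.3 Gradient Descent

**Corollary 1.** *Let $F:\mathbb R^d\to\mathbb R$ be convex and $\beta$-smooth, with a minimizer within distance $D$ of $x_0$, and let $0<\epsilon\le\beta D$. There are positive step sizes, computed from $D$ and the gradients seen so far, with which gradient descent reaches $\|\nabla F(x_t)\|\le\epsilon$ within $C(d)\log^d(2\beta D/\epsilon)$ steps.*

*Proof.* In Section 3 take $u_t=-\nabla F(x_t)/\|\nabla F(x_t)\|$, $\psi=-F$, $f=\frac12\|\cdot\|^2$ and $\kappa=1$. If $F(z)\le F(x_t)$, convexity gives $a_t=(z-x_t)\cdot u_t\ge0$. So Lemma 1 holds, and Lemmas 2, 3 and 5 follow unchanged.

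Replace the stage test by stopping when $\|\nabla F(x_t)\|\le\epsilon$. The step count in Lemma 4 then holds with $\omega=\epsilon/(2\beta)$, and hence with $L=\log_2(2\beta D/\epsilon)+2$. Each complete stage halves the bound on the distance to the minimizer. So the method stops after at most $\lceil\log_2(\beta D/\epsilon)\rceil$ stages. ∎

### 6.4 Curvature Cannot Be Dropped

Theorem 1 fails for general convex sets, even smooth planar ones. The following proposition is proved in the appendix.

**Proposition 1.** *Let $\mathcal K\subset\mathbb R^2$ consist of the points within distance $1$ of the segment $[-1,1]\times\{2\}$, with an oracle that returns extreme points. Let $f(x)=\frac12\|x\|^2$ and $x_0=(1,1)$. For any step sizes in $[0,1]$ and all $t\ge0$,*
$$h_t\ge\frac1{169(t+2)^2}.$$

## 7. Conclusions and Open Problems

Over a curved set in fixed dimension, the polynomial rates of FW come from the usual step sizes, and other step sizes give polylogarithmic complexity. Over smooth and strongly convex sets, the best dimension-free complexity of FW is $\Theta(\log^2(1/\epsilon))$. This answers the linear-rate question of Garber and Hazan negatively in its dimension-free form, even on the Euclidean ball.

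Several questions remain. Theorem 3 uses a dimension proportional to the horizon, so it does not exclude a linear rate with a constant depending on $d$. We do not know whether the exponent $d$ in Theorem 1 is necessary, or whether its constant can be made singly exponential in $d$. It would also be interesting to extend Theorem 1 to all smooth convex objectives.

## Appendix: Proof of Proposition 1

Write an iterate as $x=(a,b)$. Then $|a|\le2$, $b\ge1$ and $2\|x\|^2\le21$. The optimum is $(0,1)$, and
$$h\ge\tfrac12a^2+(b-1)\ge\Psi:=(b-1)+\frac{|a|^3}{252}.$$

The oracle returns $p=(-\operatorname{sgn}a,\,2)-x/\|x\|$, where either sign is allowed when $a=0$. The second coordinate of $p$ exceeds $1$ by $1-b/\|x\|\ge a^2/21$. The first coordinate of the next iterate satisfies $|a^+|=\big||a|-m\big|$ for some $m\in[\eta,4\eta]$.

For $s,m\ge0$ we have
$$|s-m|^3\ge s^3-3s^2m+m^3/4.$$
For $m\le s$ this follows by expanding the cube. For $m>s$ the difference between the two sides is $\frac34m(m-2s)^2+s^2(3m-2s)\ge0$. Consequently
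$$\Psi^+\ge(1-\eta)(b-1)+\frac{\eta a^2}{21}+\frac{|a|^3-12\eta a^2+\eta^3/4}{252}\ge(1-\eta)\Psi+\frac{\eta^3}{1008}.$$

Put $\ell_t=1/(169(t+2)^2)$. Then $\Psi_0=1/252\ge\ell_0$. If $\Psi_t\ge\ell_t$, minimizing $(1-\eta)\ell_t+\eta^3/1008$ over $\eta\ge0$ gives
$$\Psi_{t+1}\ge\ell_t-13\,\ell_t^{3/2}=\frac{t+1}{169(t+2)^3}\ge\ell_{t+1}.$$
The proposition follows by induction. ∎
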